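\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\1}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lo}{\mathrm{Lo}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\eps}{\epsilon}

\title{Instance-dependent PAC Algorithms for Contextual Bandits\\ without Offline Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $(\eps,\delta)$-PAC policy identification in agnostic contextual bandits. Li, Ratliff, Nassif, Jamieson and Jain gave an oracle-efficient algorithm that uses about $\rho\log(|\Pi|/\delta)\log(1/\eps)$ samples, where $\rho$ is an instance-dependent design value. Their algorithm needs a large offline set of contexts, and they left open whether this can be avoided. We show that it can. Learning the designs online costs only $\widetilde O(\eps^{-1}\log(|\Pi|/\delta))$ rounds, whatever the numbers of contexts and actions. Our algorithm also needs a weaker oracle and has a better bound. In expectation, the coefficient of $\log(1/\delta)$ is $O(\rho+1/\eps)$, with no logarithmic factor, and the remaining design terms are multiplied by local entropies in place of $\log|\Pi|$. We prove that a sum over accuracy scales cannot be avoided with our oracle or with the standard argmax oracle. On a family of instances where that sum costs a factor $\log(1/\eps)/\log\log(1/\eps)$, our bound is optimal among efficient algorithms using these oracles, up to an absolute constant.
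\end{abstract}

\section{Introduction}

Let $\C$ be a countable set of contexts, $\A$ a set of $K$ actions, and $\Pi$ a finite class of policies $\pi:\C\to\A$. In round $t$ the learner sees an independent context $c_t\sim\nu$, plays $a_t$, and observes a reward $r_t\in[0,1]$. The law of the reward depends only on $(c_t,a_t)$, and its mean is $r(c_t,a_t)$. Both $\nu$ and $r$ are unknown, and $r$ need not be related to $\Pi$. Write $V(\pi)=\E_{c\sim\nu}\,r(c,\pi(c))$, fix a maximizer $\pi_*\in\Pi$, and let $\Delta(\pi)=V(\pi_*)-V(\pi)$. The task is to find an \emph{$\eps$-optimal} policy, one with $\Delta(\pi)\le\eps$, in few rounds and without enumerating $\Pi$.

Li et al.~\cite{li} measure the difficulty of an instance by a design value $\rho=\rho_{\Pi,\eps}$, recalled in \eqref{eq:rho}. Put $\Delta_\eps=\eps\vee\min_{\pi\ne\pi_*}\Delta(\pi)$. Their main theorem gives an algorithm that makes polynomially many calls to a constrained argmax oracle and, with probability $1-\delta$, finds an $\eps$-optimal policy after
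\begin{equation}\label{eq:old}
O\Big(\rho\,\log\frac{|\Pi|\log(2/\Delta_\eps)}{\delta}\,\log\frac{2}{\Delta_\eps}\Big)
\end{equation}
rounds. This count excludes an offline set of $\mathrm{poly}(K,1/\eps,\log(1/\delta))\log|\Pi|$ contexts, which the algorithm uses to plan its experiments. Drawing that set online would overwhelm \eqref{eq:old}, and the conclusion of \cite{li} leaves open how to do without it. We remove the offline set, sharpen \eqref{eq:old}, and study which of the remaining terms are necessary.

\subsection{Related work}

\paragraph{PAC guarantees for general policy classes.}
Oracle-efficient regret minimization gives the worst-case rate $K\eps^{-2}\log(|\Pi|/\delta)$ up to logarithms \cite{agarwal}. The closest successor to \cite{li} is the work of Narang et al.~\cite{narang}, who show that $\rho$ still governs the leading term when $\nu$ is unknown. Their setting is tabular. They handle the policy set explicitly, keep the logarithmic factors of \eqref{eq:old}, and pay an additive term polynomial in the numbers of contexts and actions. Other work changes the model, by using regression oracles \cite{krishnamurthy} or by letting the learner choose contexts \cite{brunskill}. To our knowledge, \eqref{eq:old} is the best earlier oracle-efficient bound in terms of $\rho$.

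\paragraph{Pure exploration in linear and combinatorial bandits.}
Solving one design problem per accuracy scale is standard \cite{chen,fiez}. For combinatorial bandits, Chen et al.~\cite{chen} separate $\log(1/\delta)$ from the number of scales. We borrow three ideas from them: describing the surviving candidates by a threshold, verifying a cheaply found answer (see also \cite{karnin}), and interleaving copies of an algorithm to control its expected cost. Katz-Samuels et al.~\cite{katz} replace the union bound by a Gaussian width. In these problems the arms are known in advance, so a design never has to be extended to an unseen context. Our estimator follows the regularized, variance-penalized estimator of \cite{li}, a form of implicit exploration \cite{neu}.

\paragraph{Leave-one-out arguments.}
Aden-Ali et al.~\cite{adenali} turn leave-one-out guarantees for symmetric predictors into high-probability risk bounds. They average over prefixes of the sample and combine a forward with a reverse martingale. Lemma~\ref{lem:design} applies their argument to exploration distributions. It replaces the uniform convergence over designs used in \cite{li}.

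\paragraph{Lower bounds.}
Our bound on the confidence term is a change of measure \cite{kaufmann}. Related bounds for problems with several correct answers appear in \cite{degenne,almarjani}. Oracle lower bounds for online learning appear in \cite{hazan,block}. Ours concerns a stochastic problem and uses a different construction.

\subsection{Contributions}
\begin{enumerate}
\item We learn a near-optimal design at scale $\eps$ from $\widetilde O(\eps^{-1}\log|\Pi|)$ contexts (Lemma~\ref{lem:design}). This removes the offline-data assumption of \cite{li}.
\item We give an algorithm that needs only an approximate oracle (Theorem~\ref{thm:upper}). Its number of reward observations never exceeds the order of \eqref{eq:old} and can be polynomially smaller. In its expected cost, the number of scales does not multiply $\log(1/\delta)$.
\item We bound the confidence term from below for $\eps>0$ and bounded rewards (Theorem~\ref{thm:lower}). We also show that the sum over scales is necessary for efficient algorithms that use our oracle and the exact argmax oracle (Theorem~\ref{thm:oracle}).
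\end{enumerate}

\section{Problem statement and main results}\label{sec:results}

\begin{definition}
An algorithm is \emph{$(\eps,\delta)$-PAC} if, on every instance, its number of rounds $\tau$ has finite mean and its output is $\eps$-optimal with probability at least $1-\delta$.
\end{definition}

Throughout, $\eps\in(0,1]$ and $\delta\in(0,1/2]$, and $\lesssim$ hides absolute constants. Every observed context counts towards $\tau$. A round is a \emph{context round} if its action is arbitrary and its reward is ignored, and a \emph{reward round} otherwise. If offline contexts are available, they can replace the context rounds.

A \emph{design} $p$ assigns a distribution $p_c$ on $\A$ to each context. Define
\begin{equation}\label{eq:rho}
v_p(\pi,\pi')=\E_{c\sim\nu}\Big[\Big(\frac1{p_{c,\pi(c)}}+\frac1{p_{c,\pi'(c)}}\Big)\1\{\pi(c)\ne\pi'(c)\}\Big],
\qquad
\rho=\inf_p\max_{\pi\in\Pi}\frac{v_p(\pi,\pi_*)}{(\Delta(\pi)\vee\eps)^2}.
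\end{equation}
As a weighted $\ell_1$ distance between indicator vectors, $v_p$ obeys the triangle inequality. Also $v_p(\pi,\pi')\ge4\nu(\pi\ne\pi')$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $|\Pi|\ge2$ and $\delta<1/4$. On any instance with $\Delta_\eps\le1/8$ and Bernoulli rewards with means in $[1/4,3/4]$, every $(\eps,\delta)$-PAC algorithm satisfies
\[
\E[\tau]\ge\max\Big\{\frac1{16\Delta_\eps},\ \frac{\rho-32K/\Delta_\eps}{352}\Big\}\log\frac1{4\delta}.
\]
\end{theorem}

We next describe access to $\Pi$. A \emph{statistic} is a function $s(\pi)=s_0+\sum_{t=1}^ns_t(\pi(c_t))$, given by a list of contexts and cost vectors. Its size is $\|s\|=\sum_{t=1}^n\max_a|s_t(a)|$. The argmax oracle \textsf{AMO} maximizes a statistic over $\Pi$. The oracle \textsf{C-AMO} of \cite{li} maximizes $s$ exactly subject to $s(\pi)\le l$. We use the following relaxation, which is essentially the gap problem of \cite{py}.

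\begin{definition}[$(k,\beta)$-oracle]
A query is a list of at most $k$ constraints $s^i(\pi)\le b_i$. The oracle either returns some $\pi\in\Pi$ with $s^i(\pi)\le b_i+\beta\|s^i\|$ for all $i$, or answers \textsf{none}. It may answer \textsf{none} only if no policy satisfies all the constraints.
\end{definition}

For fixed $k$, a query can be answered with $O(n/\beta+n)^k$ calls to \textsf{C-AMO}. Round the costs of $s^i$ down to multiples of $\beta\|s^i\|/n$. In these units the $k$ sums are integers of size $O(n/\beta+n)$, so they can be packed as the digits of one statistic. One call then decides whether a given $k$-tuple of sums is attained, and we try every tuple that meets the constraints. The relaxation can be much easier to implement. For the class of all policies, \textsf{C-AMO} solves subset sum, whereas dynamic programming solves the rounded problem in polynomial time.

Oracles are deterministic functions of the query. An algorithm is \emph{oracle-efficient} if it knows only $|\Pi|$ and the oracle's answers about the class, works for every class and every valid oracle, and makes $\mathrm{poly}(t,K,1/\eps,\log(|\Pi|/\delta))$ queries before round $t+1$.

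Let $\eps_\ell=2^{3-\ell}$, $J=\min\{\ell:\eps_\ell\le\eps\}$ and $S_\ell=\{\pi:\Delta(\pi)\le\eps_\ell\}$. For $I\subseteq\{0,\dots,J\}$, define
\[
\rho(I)=\inf_p\max_{\ell\in I}\max_{\pi\in S_\ell}\frac{v_p(\pi,\pi_*)}{\eps_\ell^2},\qquad
\rho_\ell=\rho(\{\ell\}),\qquad
h_\ell=\max_{0\le j\le\ell}2^{j-\ell}\log|S_j|.
\]
The \emph{local entropy} $h_\ell$ is at most $\log|\Pi|$. Moreover,
\begin{equation}\label{eq:rhoI}
\rho(I)\le\min\Big\{4\rho,\ \sum_{\ell\in I}\rho_\ell\Big\}.
\end{equation}
The first bound holds because $\Delta(\pi)\vee\eps\le2\eps_\ell$ on $S_\ell$. The second follows by mixing the single-scale designs with weights proportional to $\rho_\ell$.

\begin{theorem}[Upper bound]\label{thm:upper}
There are oracle-efficient algorithms that use no offline data, call only a $(3,\beta)$-oracle with $\beta=\Theta(\eps^3/K)$, and have the following guarantees.
\begin{enumerate}
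\item[(a)] The first is $(\eps,\delta)$-PAC, and
\[
\E[\tau]\lesssim\Big(\rho+\frac1\eps\Big)\log\frac1\delta+\sum_{\ell=0}^J\rho_\ell\big(h_\ell+\log(\ell+2)\big)+\frac{\log(|\Pi|J)}\eps .
\]
\item[(b)] With probability at least $1-\delta$, the second returns an $\eps$-optimal policy after
\[
O\Big(\sum_{\ell=0}^J\rho_\ell\Big(h_\ell+\log\frac{\ell+2}\delta\Big)\Big)\text{ reward rounds and }\
O\Big(\frac1\eps\log\frac{|\Pi|J}\delta\Big)\text{ context rounds.}
\]
\end{enumerate}
\end{theorem}

Only the first $O(\log(2/\Delta_\eps))$ values $\rho_\ell$ can be nonzero, and each is at most $4\rho$. So (b) recovers \eqref{eq:old} when offline data are present. Without such data, the context rounds cost no more than a single scale of \eqref{eq:old} whenever $\rho\gtrsim1/\eps$. This holds, for example, if some policy has gap in $[\eps/2,2\eps]$, because $v_p(\pi,\pi_*)\ge4\Delta(\pi)$. When $\rho\ge64K/\eps$, Theorem~\ref{thm:lower} shows that the coefficient of $\log(1/\delta)$ in (a) is optimal up to a constant on every instance it covers. Remark~\ref{rem:stop} explains when $1/\eps$ can be replaced by $1/\Delta_\eps$.

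\subsection{Cost of oracle access}

One might hope to replace the sum in Theorem~\ref{thm:upper} by $\rho\log|\Pi|$. With these oracles that is impossible, even if $\nu$ is known.

\begin{theorem}[Oracle lower bound]\label{thm:oracle}
For every integer $d\ge2$ there is an $\eps$ with $\log(1/\eps)=\Theta(d\log d)$ for which the following holds. Fix $k\ge1$, $\beta>0$, and an oracle-efficient $(\eps,1/4)$-PAC algorithm that is given $\nu$, an exact \textsf{AMO} and a $(k,\beta)$-oracle. Then there are arbitrarily large classes $\Pi$, with valid oracles and Bernoulli instances, on which
\[
\E[\tau]\gtrsim d\,\Big(\rho+\frac1\eps\Big)\log|\Pi| .
\]
On these instances the bound of Theorem~\ref{thm:upper}(a) is $O(d\,\eps^{-1}\log|\Pi|)$, so it is tight up to an absolute constant.
\end{theorem}

Here $d$ is of order $\log(1/\eps)/\log\log(1/\eps)$. The hard class has $d$ layers. The actions worth exploring in a layer become known only when the oracle returns a policy from that layer, and this requires many rewards from the previous one.

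\subsection{Trivial policy class}

Local entropy can save more than a logarithm. Let $\nu$ be uniform on $m\ge2$ contexts, let $K=2$, and let $\Pi$ contain all $2^m$ policies. Suppose one action is better by $1/m$ in each context, and take $\eps=1/(2m^2)$.

A policy that errs on $s$ contexts has gap $s/m^2$. The uniform design is optimal and gives this policy $v_p(\pi,\pi_*)=4s/m$. Hence $\rho=4m^3$ and $\rho_\ell\le4m/\eps_\ell$. Since $\log|S_j|\le m^2\eps_j\log(m+1)$, we also have $h_\ell\le m^2\eps_\ell\log(m+1)$. At constant confidence, \eqref{eq:old} is of order $m^4\log m$, not counting the offline data. Theorem~\ref{thm:upper} gives $O(m^3\log^2m)$ rounds in total.

\section{Algorithms without Offline Data}

Fix $\kappa=2^{-20}$ and a parameter $z\ge1$. Every statistic we query will have size $O(K/\eps^2)$. We choose $\beta=\Theta(\eps^3/K)$ so that a returned policy violates each constraint by at most $\kappa\eps_J$.

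At scale $\ell$ the algorithm holds an anchor policy $\pi_\ell$ and a statistic $G_\ell$ that estimates the gaps, with $G_\ell(\pi_\ell)=0$. Put
\[
D_\ell(\pi)=V(\pi_\ell)-V(\pi),\qquad W_\ell=\{G_\ell\le\eps_\ell/2\},\qquad W_\ell^+=\{G_\ell\le3\eps_\ell/4\}.
\]
Call scale $\ell$ \emph{accurate} if, for all $\pi\in\Pi$,
\begin{align}
G_\ell(\pi)\le\eps_\ell&\ \Longrightarrow\ \Delta(\pi)\le G_\ell(\pi)+\eps_\ell/8,\label{eq:A1}\\
\Delta(\pi)\le\eps_\ell/2&\ \Longrightarrow\ G_\ell(\pi)\le\Delta(\pi)+\eps_\ell/8.\label{eq:A2}
\end{align}
Accuracy implies $\pi_*\in W_\ell$, $\Delta(\pi_\ell)\le\eps_\ell/8$ and $\{G_\ell\le7\eps_\ell/8\}\subseteq S_\ell$. Scale $0$ is accurate with $G_0\equiv0$ and any $\pi_0$.

We will use one standard concentration bound. Let $Z_t\in[0,2]$ be a finite adapted sequence with conditional means $\bar Z_t$. Then each of
\begin{equation}\label{eq:mart}
\sum_tZ_t\le2\sum_t\bar Z_t+2y,\qquad\sum_t\bar Z_t\le2\sum_tZ_t+4y
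\end{equation}
fails with probability at most $e^{-y}$. Indeed, by convexity the conditional means of $e^{Z_t/2}$ and $e^{-Z_t/2}$ are at most $e^{\bar Z_t}$ and $e^{-\bar Z_t/4}$, and Markov's inequality applies.

\subsection{Reduction to a bounded design loss}

The integrand in \eqref{eq:rho} is unbounded, so we replace it by a bounded loss. For an integer $R\ge0$, which will act as an estimate of the design value, let $\psi_\ell(b)=1/(1+R\eps_\ell b)$ and
\[
w_\ell(\pi;p,c)=\big(\psi_\ell(p_{c,\pi(c)})+\psi_\ell(p_{c,\pi_\ell(c)})\big)\1\{\pi(c)\ne\pi_\ell(c)\}\in[0,2].
\]
This loss is convex in $p$. Write $\Psi_\ell(\pi;p)$ for its mean under $\nu$, and $\widehat\Psi_\ell(\pi;p,C)$ for its average over a multiset $C$ of contexts. If $R>0$, then $\Psi_\ell(\pi;p)\le v_p(\pi,\pi_\ell)/(R\eps_\ell)$.

\paragraph{Routine \textsf{Estimate}$(I,R,p,x)$.}
Here $x$ is a positive integer. Play $Rx/\kappa$ reward rounds with $a_t\sim p_{c_t}$. Then collect a multiset $C$ from $\lceil x/(\kappa\eps_{\max I})\rceil$ context rounds. For each $\ell\in I$, set $\widehat\Psi_\ell=\widehat\Psi_\ell(\,\cdot\,;p,C)$ and form the statistics
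\begin{gather*}
\widehat D_\ell(\pi)=\frac{\kappa\eps_\ell}x\sum_t\psi_\ell(p_{c_t,a_t})\,r_t\big(\1\{a_t=\pi_\ell(c_t)\}-\1\{a_t=\pi(c_t)\}\big),\\
\Lo_\ell=\widehat D_\ell-4\widehat\Psi_\ell-9\kappa\eps_\ell,\qquad
\Up_\ell=\widehat D_\ell+4\widehat\Psi_\ell+9\kappa\eps_\ell,\qquad
U_\ell=\widehat D_\ell+24\widehat\Psi_\ell .
\end{gather*}

\begin{lemma}\label{lem:est}
Fix $\ell\in I$, $\pi\in\Pi$ and $y\ge1$ before the call. Write $u=\eps_\ell$ and drop $\ell,\pi,p$ from the notation. With probability at least $1-4e^{-xy}$:
\begin{enumerate}
\item[(i)] $D+10\Psi-49\kappa uy\le U\le D+50\Psi+49\kappa uy$;
\item[(ii)] $\Lo\ge D-10\Psi-18\kappa uy$ and $\Up\le D+10\Psi+18\kappa uy$;
\item[(iii)] if $y=1$, then $\Lo\le D\le\Up$.
\end{enumerate}
Moreover, let $y_\pi=1\vee(\Delta(\pi)/u)$. If $x\ge4h_\ell\vee2$, then with probability at least $1-12e^{-x/2}$, (i) and (ii) hold for every $\pi\in\Pi$ with $y=y_\pi$.
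\end{lemma}

\begin{proof}
Let $Y_t\in[-1,1]$ be the $n=Rx/\kappa$ summands of $\widehat D$. The identity $Ru\,b\,\psi(b)=1-\psi(b)$ gives
\[
|Ru\,\E Y-D|\le\Psi,\qquad Ru\,\E Y^2\le\Psi .
\]
Since $e^s\le1+s+s^2$ for $|s|\le1$, we have $|\sum_tY_t-n\E Y|\le n\E Y^2+xy$ except with probability $2e^{-xy}$. Multiply by $\kappa u/x$, and apply \eqref{eq:mart} to the context rounds. Outside an event of probability $4e^{-xy}$,
\[
|\widehat D-D|\le2\Psi+\kappa uy,\qquad\widehat\Psi\le2\Psi+2\kappa uy,\qquad\Psi\le2\widehat\Psi+4\kappa uy .
\]
This includes the case $R=0$, where $\widehat D=0$ and $|D|\le\Psi$. Substitution gives (i)--(iii).

For $1\le i\le\ell$, the set $S_{\ell-i}\setminus S_{\ell-i+1}$ has at most $e^{2^ih_\ell}$ members, each with $y_\pi\ge2^{i-1}$. Since $S_0=\Pi$,
\[
\sum_\pi e^{-xy_\pi}\le e^{h_\ell-x}+\sum_{i\ge1}e^{2^{i-1}(2h_\ell-x)}\le3e^{-x/2}.
\]
A union bound proves the last claim.
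\end{proof}

\subsection{Learning a design from few contexts}

We need a design whose loss is $O(\kappa\eps_\ell)$ on $W_\ell^+$. We first compute such a design on a finite sample. To act at a new context, we add that context to the sample and solve again. The solver cannot tell which context is the new one, so its empirical guarantee carries over.

\paragraph{Routine \textsf{Solve}$(I,R,C)$.}
Sort the multiset $C$ by a fixed order on $\C$. Keep one distribution $q_c$ for each distinct context of $C$, initially uniform, and use the norm $\|q\|^2=|C|^{-1}\sum_{c\in C}\|q_c\|_2^2$. Repeat the following at most $2(R+1)^2/\kappa^2$ times.
\begin{itemize}
\item For each $\ell\in I$, query $G_\ell(\pi)\le3\eps_\ell/4$, \ $\widehat\Psi_\ell(\pi;q,C)\ge8\kappa\eps_\ell$.
\item If every answer is \textsf{none}, stop and declare \emph{success}. Otherwise take the first returned pair $(\ell,\pi)$, and make a projected gradient step on $q\mapsto\widehat\Psi_\ell(\pi;q,C)/\eps_\ell$ with step size $\kappa/(2(R+1)^2)$.
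\end{itemize}
Denote the final $q$ by $F_R(C)$, whether or not the routine succeeds. It does not depend on the order in which the contexts arrived.

\begin{lemma}\label{lem:solve}
On success, $\widehat\Psi_\ell(\pi;F_R(C),C)\le8\kappa\eps_\ell$ for all $\ell\in I$ and $\pi\in W_\ell^+$. The routine succeeds if some $q^*$ has $\widehat\Psi_\ell(\pi;q^*,C)\le6\kappa\eps_\ell$ whenever $\ell\in I$ and $G_\ell(\pi)\le7\eps_\ell/8$.
\end{lemma}

\begin{proof}
The first claim follows from the meaning of \textsf{none}. For the second, a returned policy has $G_\ell(\pi)\le7\eps_\ell/8$ and empirical loss at least $7\kappa\eps_\ell$. So the convex function on which we step is larger at $q$ than at $q^*$ by at least $\kappa$. Its gradient has at most two nonzero entries per context, each of size at most $R$, and hence squared norm at most $2R^2$. Each step therefore lowers $\|q-q^*\|^2$ by at least $\kappa^2/(2(R+1)^2)$. Initially $\|q-q^*\|^2<1$, so the routine succeeds before the iterations run out.
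\end{proof}

\paragraph{Routine \textsf{Design}$(I)$.}
Let $j=\max I$, $y=z+10\log(|\Pi|(j+2))$ and $m=\lceil y/(\kappa\eps_j)\rceil$. Observe $c_1,\dots,c_{2m}$ in context rounds, and let $C_t$ be the multiset of the first $t$ of them. Let $R$ be the first value in $0,1,2,4,\dots$ for which \textsf{Solve}$(I,R,C_t)$ succeeds for all $m<t\le2m$. Return $R$ and the design
\[
p=\frac1m\sum_{t=m+1}^{2m}p^t,\qquad\text{where }\ p^t_c=F_R(C_{t-1}+c)_c .
\]
Here $C+c$ is $C$ with one more copy of $c$. The distribution $p_c$ is computed only when $c$ arrives.

\begin{lemma}\label{lem:design}
\textsf{Design} always returns $R\le(K\wedge|\Pi|)/(\kappa\eps_j^2)$. If all scales in $I$ are accurate, then with probability at least $1-21(j+2)^{-8}e^{-z}$,
\[
R\le16\rho(I)/\kappa\qquad\text{and}\qquad\Psi_\ell(\pi;p)\le40\kappa\eps_\ell\quad\text{for all }\ell\in I,\ \pi\in W_\ell^+ .
\]
\end{lemma}

\begin{proof}
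The design that is uniform on $\{\pi(c):\pi\in\Pi\}$ has loss at most $2(K\wedge|\Pi|)/(R\eps_\ell)$ at every context. Lemma~\ref{lem:solve} then gives the first claim. In particular, $R$ ranges over a fixed set of at most $16+2j+\log_2|\Pi|\le10|\Pi|(j+2)$ values.

\emph{The value of $R$.} Take $p^*$ within a factor $2$ of the infimum defining $\rho(I)$. If $\rho(I)=0$, every design attains it. Since $\pi_\ell\in S_\ell$, the triangle inequality gives $v_{p^*}(\pi,\pi_\ell)\le4\rho(I)\eps_\ell^2$ for $\ell\in I$ and $\pi\in S_\ell$.

If $\rho(I)>\kappa/16$, let $R^\circ$ be the least of $1,2,4,\dots$ that is at least $4\rho(I)/\kappa$. Otherwise let $R^\circ=0$, for which $\Psi_\ell=2\nu(\pi\ne\pi_\ell)\le v_{p^*}(\pi,\pi_\ell)/2$. In both cases $R^\circ\le16\rho(I)/\kappa$, and at $R=R^\circ$ we have $\Psi_\ell(\pi;p^*)\le\kappa\eps_\ell$ on $S_\ell$. In the second case this uses $\eps_\ell\le8$. By \eqref{eq:mart}, except with probability $e^{-y}$ for each pair $(\ell,\pi)$,
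\[
\max_{m<t\le2m}\widehat\Psi_\ell(\pi;p^*,C_t)\le\frac1m\sum_{i=1}^{2m}w_\ell(\pi;p^*,c_i)\le4\kappa\eps_\ell+\frac{2y}m\le6\kappa\eps_\ell .
\]
Accuracy and Lemma~\ref{lem:solve} then give $R\le R^\circ$.

\emph{The population loss.} Fix $\ell$, $\pi$ and a candidate value of $R$. For $m<t\le2m$, put $Z_t=w_\ell(\pi;F_R(C_t),c_t)$. Given $c_1,\dots,c_{t-1}$, the mean of $Z_t$ is $\Psi_\ell(\pi;p^t)$.

Now run time backwards, with the $\sigma$-fields $\mathcal H_t=\sigma(C_t,c_{t+1},\dots,c_{2m})$. These grow as $t$ decreases, and $Z_{t+1},\dots,Z_{2m}$ are $\mathcal H_t$-measurable. Given $\mathcal H_t$, the context $c_t$ is a uniform element of $C_t$. So in this filtration the conditional mean of $Z_t$ is $\widehat\Psi_\ell(\pi;F_R(C_t),C_t)$.

Use convexity, and apply \eqref{eq:mart} once in each direction of time. Except with probability $2e^{-y}$,
\[
m\Psi_\ell(\pi;p)\le\sum_t\Psi_\ell(\pi;p^t)\le2\sum_tZ_t+4y\le4\sum_t\widehat\Psi_\ell(\pi;F_R(C_t),C_t)+8y .
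\]
For the returned $R$ and for $\pi\in W_\ell^+$, the right side is at most $40\kappa\eps_\ell m$ by Lemma~\ref{lem:solve}. A union bound over $\ell$, $\pi$ and $R$ gives total failure probability at most $21|\Pi|^2(j+2)^2e^{-y}\le21(j+2)^{-8}e^{-z}$.
\end{proof}

\subsection{An oracle-efficient algorithm}

The algorithm first searches at a confidence level set by $z$. It does not know $h_\ell$, so it doubles its sample size until a second sample confirms the first. It then verifies all scales at confidence $\delta$ under one shared design. Let $x_\ell=\lceil z+2\log(\ell+2)+6\rceil$ and $x_*=\lceil\log(8/\delta)\rceil$.

\paragraph{Algorithm 1.}
Set $G_0\equiv0$ and let $\pi_0$ be any policy.

\emph{Search.} For $\ell=0,\dots,J$:
\begin{enumerate}
\item Let $(R_\ell,p^{(\ell)})=\textsf{Design}(\{\ell\})$. If $\ell=J$, go to step 4.
\item For $x=x_\ell,2x_\ell,4x_\ell,\dots$, call \textsf{Estimate}$(\{\ell\},R_\ell,p^{(\ell)},x)$ twice. Take $U_\ell$ from the first call and $\Lo_\ell,\Up_\ell$ from the second. \emph{Accept} $U_\ell$ and leave this loop once both of the following queries are answered \textsf{none}:
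\begin{align}
G_\ell\le\eps_\ell/2,&\qquad U_\ell-\Lo_\ell\ge\eps_\ell/48;\tag{Q1}\\
U_\ell\le\eps_\ell,&\qquad\Up_\ell-U_\ell\ge\eps_\ell/48.\tag{Q2}
\end{align}
\item By bisection with the oracle, find $\pi_{\ell+1}$ with $U_\ell(\pi_{\ell+1})\le\min_\Pi U_\ell+\eps_\ell/48$. Set $G_{\ell+1}=U_\ell-U_\ell(\pi_{\ell+1})$.
\end{enumerate}

\emph{Verification.} A call to \textsf{Estimate} \emph{clears} scale $\ell$ if the following query is answered \textsf{none}:
\begin{equation}\tag{Q3}
\begin{cases}
G_\ell\le\eps_\ell/2,\quad G_{\ell+1}\ge\eps_{\ell+1}/2,\quad\Lo_\ell\le0&\text{if }\ell<J,\\
G_J\le\eps_J/2,\quad\Lo_J\le-\eps_J&\text{if }\ell=J.
\end{cases}
\end{equation}
\begin{enumerate}
\item[4.] With $I=\{0,\dots,J\}$, let $(R,p)=\textsf{Design}(I)$ and call \textsf{Estimate}$(I,R,p,x_*)$.
\item[5.] For each scale $\ell$ not yet cleared, call \textsf{Estimate}$(\{\ell\},R_\ell,p^{(\ell)},x)$ with $x=2x_*,4x_*,\dots$ until it is cleared. When all scales are cleared, output $\pi_J$.
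\end{enumerate}

\begin{theorem}\label{thm:main}
Algorithm 1 is oracle-efficient. The probability that it outputs a policy that is not $\eps$-optimal is at most $\delta$. With probability at least $1-e^{-z}$, it stops after
\[
O\Big(\rho(\{0,\dots,J\})\log\frac1\delta+\sum_{\ell=0}^J\rho_\ell\big(h_\ell+\log(\ell+2)+z\big)\Big)
\]
reward rounds and $O\big(\eps^{-1}(\log(|\Pi|J/\delta)+z)\big)$ context rounds.
\end{theorem}

The proof uses two lemmas. The first shows that an accepted estimate can be trusted, however early it is accepted.

\begin{lemma}\label{lem:valid}
Given that scale $\ell<J$ is accurate, the probability that steps 2 and 3 produce an inaccurate scale $\ell+1$ is at most $16e^{-x_\ell}$.
\end{lemma}

\begin{proof}
Write $u=\eps_\ell$, $U=U_\ell$ and $D=D_\ell$. In each trial, condition on the first call. Choose a maximizer of $U-D$ on $W_\ell$ and a maximizer of $D-U$ on $\{U\le u\}$; both sets contain $\pi_\ell$. Apply Lemma~\ref{lem:est}(iii) to these two policies in the second call. Over all trials this fails with probability at most $\sum_{i\ge0}8e^{-2^ix_\ell}\le16e^{-x_\ell}$. Otherwise, acceptance implies
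\[
U\le D+u/48\ \text{ on }W_\ell,\qquad U\ge D-u/48\ \text{ on }\{U\le u\}.
\]
Let $D_*=D(\pi_*)\le0$, so that $\Delta=D-D_*$. Since $\pi_*\in W_\ell$, step 3 gives $U(\pi_{\ell+1})\le D_*+2u/48$. In particular $U(\pi_{\ell+1})\le u$, and so $U(\pi_{\ell+1})\ge D_*-u/48$.

If $G_{\ell+1}(\pi)\le u/2$, then $U(\pi)\le u$, and
\[
\Delta(\pi)\le U(\pi)+u/48-D_*\le G_{\ell+1}(\pi)+u/16 .
\]
If $\Delta(\pi)\le u/4$, then $\pi\in W_\ell$ by \eqref{eq:A2}, and $G_{\ell+1}(\pi)\le\Delta(\pi)+2u/48$. These give \eqref{eq:A1} and \eqref{eq:A2} at scale $\ell+1$.
\end{proof}

The second lemma shows that the doubling ends near $\bar x_\ell=4h_\ell+2x_\ell$.

\begin{lemma}\label{lem:power}
Suppose that scale $\ell$ is accurate, the design in use has $\Psi_\ell\le40\kappa\eps_\ell$ on $W_\ell^+$, and $x\ge\bar x_\ell$. Then a trial of step 2 accepts with probability at least $1-24e^{-x_\ell}$. If also $\ell=J$ or scale $\ell+1$ is accurate, then a verification call clears scale $\ell$ with probability at least $1-12e^{-x_\ell}$.
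\end{lemma}

\begin{proof}
Write $u=\eps_\ell$ and drop the subscript $\ell$. Assume the uniform conclusion of Lemma~\ref{lem:est}, which fails with probability at most $12e^{-x_\ell}$ per call. We show that the oracle cannot return a policy $\pi$.

For (Q1), $\pi$ would lie in $W_\ell^+$, so $y_\pi=1$. Then
\[
U-\Lo\le60\Psi+67\kappa u\le2467\kappa u<u/48-\kappa u .
\]

For (Q2), we would have $(1+\kappa)u\ge U(\pi)\ge\Delta(\pi)-u/8-49\kappa uy_\pi$, which forces $y_\pi\le2$. The terms in $\Psi$ cancel between (i) and (ii), leaving $\Up-U\le67\kappa uy_\pi<u/48-\kappa u$.

For (Q3), again $\pi\in W_\ell^+$, so $\Lo\ge D-418\kappa u$. If $\ell=J$, then $D\ge-u/8$, and hence $\Lo>-u+\kappa u$. If $\ell<J$, then $G_{\ell+1}(\pi)\ge u/4-\kappa u$. By \eqref{eq:A2} at scale $\ell+1$, this implies $\Delta(\pi)\ge3u/16-\kappa u$. So $D\ge u/16-\kappa u$ and $\Lo>\kappa u$.

In each case some constraint is violated by more than the oracle's tolerance.
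\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Correctness.} Condition on the search, accurate or not, and suppose $\Delta(\pi_J)>\eps$. If $\pi_*\in W_J$, let $\ell=J$, and note that $D_J(\pi_*)<-\eps_J$. Otherwise, since $W_0=\Pi$, there is an $\ell<J$ with $\pi_*\in W_\ell\setminus W_{\ell+1}$, and $D_\ell(\pi_*)\le0$. In either case $\pi_*$ satisfies (Q3) whenever $\Lo_\ell(\pi_*)\le D_\ell(\pi_*)$. By Lemma~\ref{lem:est}(iii), the probability that this scale is ever cleared is at most $\sum_{i\ge0}4e^{-2^ix_*}\le\delta$.

\emph{Rounds.} Follow the run up to the first failure of any of these statements:
\begin{itemize}
\item the conclusion of Lemma~\ref{lem:design}, in each call to \textsf{Design};
\item the accuracy of each new scale;
\item the conclusions of Lemma~\ref{lem:power}, at the first search trial and the first verification call of scale $\ell$ that have $x\ge\bar x_\ell$, if these are reached.
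\end{itemize}
Before the first failure, the hypotheses of each lemma hold. So a failure occurs with probability at most
\[
\sum_{\ell\ge0}\big(42(\ell+2)^{-8}e^{-z}+52e^{-x_\ell}\big)\le e^{-z}.
\]
If there is none, the values of $x$ used at scale $\ell$ in steps 2 and 5 sum to $O(\bar x_\ell)$, and $R_\ell=O(\rho_\ell)$. Step 4 uses $O(\rho(\{0,\dots,J\})x_*)$ reward rounds. This gives the first count. The second follows from $h_\ell\le\log|\Pi|$ and $\sum_{\ell\le J}1/\eps_\ell\le4/\eps$.

\emph{Computation.} We always have $R=O(K/\eps^2)$, $\|\widehat D_\ell\|\le8R$ and $\|\widehat\Psi_\ell\|\le2$. This justifies the choice of $\beta$. One run of \textsf{Solve} makes $O(JK^2/\eps^4)$ queries. By round $t$, every sample held by \textsf{Design} has size at most $t$. So a call to \textsf{Design} needs $O(t\log(2K/\eps))$ runs of \textsf{Solve}, and a reward round needs at most $t$. The number of queries and the remaining arithmetic are therefore polynomial in $t$, $K$ and $1/\eps$.
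\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (b), run Algorithm 1 with confidence $\delta/2$ and $z=\log(2/\delta)$, and use \eqref{eq:rhoI}.

For (a), interleave copies $i=1,2,\dots$ of Algorithm 1 and stop at the first output. Copy $i$ has confidence $\delta2^{-i}$ and $z=2i$, and it receives the rounds $t\equiv2^{i-1}\pmod{2^i}$. The total error probability is at most $\delta$.

Let $T$ be the right side of (a). By Theorem~\ref{thm:main} and \eqref{eq:rhoI}, copy $i$ would stop by round $O(i2^iT)$ with probability at least $1-e^{-2i}$. The first copy to meet its bound has index $i$ with probability at most $e^{-2(i-1)}$. Hence $\E[\tau]\lesssim T\sum_ii2^ie^{-2(i-1)}\lesssim T$.
\end{proof}

\begin{remark}[Stopping at the minimum gap]\label{rem:stop}
Suppose the learner can certify that $W_\ell=\{\pi_\ell\}$ whenever $W_\ell^+=\{\pi_\ell\}$. For a known finite $\C$, this takes one query per context. End the search at the first certified scale, if it comes before $J$, and rename that scale $J$. The proof of correctness still applies, because then $\pi_J\ne\pi_*$ implies $\pi_*\notin W_J$. An accurate search ends as soon as $S_\ell=\{\pi_*\}$. So the round counts of Theorem~\ref{thm:upper} hold with $1/\Delta_\eps$ in place of $1/\eps$, and with $J=O(\log(2/\Delta_\eps))$.
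\end{remark}

\section{Conclusion}

Oracle-efficient, instance-dependent policy identification does not need offline data, and its confidence term does not need a factor for the number of scales. Several questions remain. Theorem~\ref{thm:oracle} does not cover the exact \textsf{C-AMO}, or algorithms that enumerate $\Pi$. Theorem~\ref{thm:lower} leaves a gap when $\rho$ lies between $1/\Delta_\eps$ and $K/\Delta_\eps$. The sharp confidence term is proved in expectation only. Finally, our constants are large, and the algorithm solves many convex programs for each action it plays. A practical version would need a cheaper way to extend a design to a new context.

\appendix
\section{Proofs of the lower bounds in Section~\ref{sec:results}}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\Lambda=\log(1/(4\delta))$. Suppose that two alternative instances, with values $V^+$ and $V^-$, satisfy for some $\pi$
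\begin{equation}\label{eq:pair}
\big(V^+(\pi)-V^+(\pi')\big)+\big(V^-(\pi_*)-V^-(\pi')\big)>2\eps\qquad\text{for all }\pi'\in\Pi .
\end{equation}
Then no policy is $\eps$-optimal in both. So for one of them, the event that the output is $\eps$-optimal there has probability at most $1/2$ under the true instance. By data processing, the divergence from the true law of the run to its law under that alternative is at least $\mathrm{kl}(1/2,1-\delta)\ge\Lambda/2$.

\emph{First bound.} Take $\pi\ne\pi_*$ with $\Delta(\pi)\le\Delta_\eps$, a context $c_0$ at which the two differ, and $\alpha=4\Delta_\eps\le1/2$. In the alternatives, each round is replaced with probability $\alpha$ by a round with context $c_0$. The reward of such a round is $\1\{a=\pi(c_0)\}$ in the first alternative and $\1\{a\ne\pi(c_0)\}$ in the second. The left side of \eqref{eq:pair} is at least $\alpha-\Delta(\pi)>2\eps$. Each round contributes divergence at most $\log\frac1{1-\alpha}\le2\alpha$. Hence $\E[\tau]\ge\Lambda/(16\Delta_\eps)$.

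\emph{Second bound.} Let $T_{c,a}$ count the rounds with context $c$ and action $a$. By Wald's identity, $\E[T_{c,a}]=\E[\tau]\nu_c\bar p_{c,a}$ for some design $\bar p$. Put $R=11\E[\tau]/\Lambda$. Fix $\pi\ne\pi_*$, and let $g=\Delta(\pi)\vee\eps$, $\psi(b)=1/(1+Rgb)$ and
\[
\Psi=\E_c\big[\big(\psi(\bar p_{c,\pi(c)})+\psi(\bar p_{c,\pi_*(c)})\big)\1\{\pi(c)\ne\pi_*(c)\}\big].
\]
Suppose $\Psi>32g$. Consider the mean rewards $r\pm\xi$, where
\[
\xi(c,a)=\frac{4g}\Psi\,\psi(\bar p_{c,a})\big(\1\{a=\pi(c)\}-\1\{a=\pi_*(c)\}\big)\in[-\tfrac18,\tfrac18].
\]
The left side of \eqref{eq:pair} is at least $4g-\Delta(\pi)>2\eps$. On the other hand, $\mathrm{kl}(r,r\pm\xi)\le10\xi^2$ and $b\,\psi(b)^2\le\psi(b)/(Rg)$. So each divergence is at most $160g\,\E[\tau]/(R\Psi)\le5\Lambda/11$, a contradiction.

Thus $\Psi\le32g$ for every $\pi\ne\pi_*$. Let $\eta=1/(R\Delta_\eps)$ and $p=(\bar p+\eta)/(1+K\eta)$. Since $\eta\ge1/(Rg)$, we have $1/p_{c,a}\le(1+K\eta)Rg\,\psi(\bar p_{c,a})$. Therefore $\rho\le32(R+K/\Delta_\eps)$, which rearranges to the claim. \qed

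\subsection{Proof of Theorem~\ref{thm:oracle}}

Set $K=d^2$, $f=1/(4000K^3)$, $\eps=f^d/16$, and $g_j=\sqrt{\eps/f^j}\le1/4$ for $0\le j\le d$. Let $L$ be an integer tending to infinity, with $d,k,\beta$ fixed, and let $\nu$ be uniform on $N=L^2$ contexts. We use the data-processing inequality in the form
\begin{equation}\label{eq:dp}
\KL(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2 .
\end{equation}

\paragraph{The instance.}
Let $\mathsf u$ be the uniform law on $\A$. For a pair $B$ of distinct actions, let $\mu_B=(1-\frac1K)\mathrm{Unif}(B)+\frac1K\mathsf u$. Its atoms lie in $[K^{-2},1/2]$. Independently for each context $c$, draw:
\begin{itemize}
\item independent uniform pairs $B_0(c),\dots,B_d(c)$;
\item an independent layer $\lambda(c)\in\{0,\dots,d\}$ with $\PP(\lambda(c)\ge j)=f^j$;
\item an action $X(c)$, with law $(\mu_{B_{\lambda(c)}(c)}-f\mathsf u)/(1-f)$ if $\lambda(c)<d$, and law $\mathsf u$ otherwise.
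\end{itemize}
Rewards are Bernoulli with mean $\frac12+g_{\lambda(c)}\1\{a=X(c)\}$.

For $\ell<d$, let $M_\ell$ be the product law on maps $\C\to\A$ whose marginal at $c$ is the point mass at $X(c)$ if $\lambda(c)<\ell$, and $\mu_{B_\ell(c)}$ otherwise. Let $\Pi_\ell$ be a list of $\lceil e^L\rceil$ independent draws from $M_\ell$. Put $\Pi_d=\{X\}$ and $\Pi=\bigcup_\ell\Pi_\ell$. Then $\pi_*=X$.

Consider the design $p_c=\frac13(\delta_{X(c)}+\mathrm{Unif}(B_{\lambda(c)}(c))+\mathsf u)$. For a member $\pi$ of $\Pi_\ell$ with $\ell<d$, averaging over the construction gives
\[
\E\,v_p(\pi,X)\le12f^\ell+6Kf^{\ell+1}\le13f^\ell,\qquad\E\,\Delta(\pi)\ge(1-f)f^\ell g_\ell/2 .
\]
Both $v_p(\pi,X)$ and $\Delta(\pi)$ are averages of $N$ independent bounded terms. Also, any two listed policies coincide with probability at most $(1-f^d/2)^N$. Apply Hoeffding's inequality and a union bound. With probability $1-o(1)$, all listed policies are distinct, and every $\pi\in\Pi_\ell$ with $\ell<d$ satisfies
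\[
\Delta(\pi)\ge\gamma_\ell:=f^\ell g_\ell/4>\eps,\qquad v_p(\pi,X)\le20f^\ell=320\gamma_\ell^2/\eps .
\]
Call such an instance \emph{regular}. On a regular instance, $X$ is the only $\eps$-optimal policy, $\rho\le320/\eps$, and $L\le\log|\Pi|\le2L$. Furthermore,
\[
\sum_{i=0}^J\rho_i\le\frac{320}\eps\sum_{\ell<d}\ \sum_{i:\,\eps_i\ge\gamma_\ell}\frac{\gamma_\ell^2}{\eps_i^2}\lesssim\frac d\eps .
\]
For large $L$, this proves the last claim of the theorem.

\paragraph{The oracles.}
Order the policies by going through $\Pi_0,\dots,\Pi_d$ in turn. The \textsf{AMO} returns the first maximizer. For a constrained query, let $A_j$ be the set of all maps $\C\to\A$ that satisfy it with tolerance $\beta(1-j/d)$. The oracle returns the first policy that lies in $\Pi_j\cap A_j$ for some $j$, and answers \textsf{none} if there is no such policy. Both oracles are valid.

Let $O_\ell$ denote the same oracles restricted to $\Pi_0,\dots,\Pi_\ell$. A query \emph{passes $\ell$} if its answer comes from a later list. On every other query, $O_\ell$ gives the true answer.

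For $\ell<d$, let $\G_\ell$ be generated by $B_0,\dots,B_\ell$, the values $\lambda\wedge\ell$, the restriction of $X$ to $\{\lambda<\ell\}$, and $\Pi_0,\dots,\Pi_\ell$. It determines $M_\ell$ and $O_\ell$. We will show that a query based on $\G_\ell$ alone is very unlikely to pass $\ell$. The proof starts with an inequality for a single context.

\begin{lemma}\label{lem:one}
Let $\mu=\mu_B$, and let $P$ be the following law of $(Y,Z)$. With probability $f$, $Y=*$ and $Z\sim\mathsf u$. Otherwise $Y=Z\sim(\mu-f\mathsf u)/(1-f)$. Then $P_Z=\mu$, and every $Q\ll P$ satisfies
\[
\KL(Q_Z\|\mu)\le4\,\KL(Q_Y\|P_Y)+\KL(Q\|P)/200 .
\]
\end{lemma}

\begin{proof}
Let $q=Q(Y=*)$, $a=\KL(Q_Y\|P_Y)$ and $b=q\,\KL(Q_{Z|Y=*}\|\mathsf u)$, so that $\KL(Q\|P)=a+b$. Let $\phi(t)=t\log t-t+1\ge0$.

If $q\ge eKf$, then $a\ge f\phi(q/f)\ge q\log K\ge b$. Data processing gives $\KL(Q_Z\|\mu)\le2a$.

Suppose now that $q<eKf$. For $t,t+s\ge0$ we have
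\[
\phi(t+s)\le4\phi(t)+2s^2 .
\]
For $t\le1$, this follows from $\phi(t+s)\le(t+s-1)^2$ and $\phi(t)\ge(t-1)^2/2$. For $t\ge1$, it follows from $\phi(t+s)\le\phi(t)+s\log t+s^2$ and $(\log t)^2\le2\phi(t)$.

Let $Q'$ be the law of $Z$ when $Y\sim Q_Y$ and $Z\sim P_{Z|Y}$. Data processing gives $\KL(Q'\|\mu)\le a$, and Pinsker's inequality gives $\|Q_Z-Q'\|_1^2\le2qb$. Apply the last display with $t=Q'/\mu$ and $s=(Q_Z-Q')/\mu$, and integrate against $\mu$. As the atoms of $\mu$ are at least $K^{-2}$,
\[
\KL(Q_Z\|\mu)\le4a+2K^2\cdot2qb\le4a+b/200 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hide}
Let $\ell<d$ and let $L$ be large. On an event in $\G_\ell$ of probability at least $1-e^{-L}$, every fixed query passes $\ell$ with conditional probability at most $e^{-L/500}$ given $\G_\ell$.
\end{lemma}

\begin{proof}
Identify maps with their indicator vectors in $\mathbb R^{NK}$. By Sauer's lemma, at most $(K^N+1)^{k(NK+1)}$ sets of maps are intersections of at most $k$ halfspaces. A fixed set of $M_\ell$-measure at least $e^{-L/2}$ misses $\Pi_\ell$ with probability at most $\exp(-e^{L/2})$. So with probability at least $1-e^{-L}$,
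\begin{equation}\label{eq:net}
\text{every such intersection that misses $\Pi_\ell$ has $M_\ell$-measure below }e^{-L/2}.
\end{equation}
Condition on $\G_\ell$ and assume \eqref{eq:net}. Suppose that some query passes $\ell$ with probability greater than $e^{-L/500}$. Let $Z$ denote its answer.

We first choose an event $E$. For an \textsf{AMO} query, $E$ is the event that the query passes $\ell$. For a constrained query, scale each nonconstant statistic to size $1$ and merge repeated contexts. Call a context \emph{heavy} if one of its costs exceeds $\theta=\beta^2/(2kd^2)$ in absolute value. There are at most $k/\theta$ heavy contexts. Let $E$ be the event that the query passes $\ell$ and $Z$ takes a given pattern on the heavy contexts, chosen to make $E$ most likely. In both cases $\PP(E)\ge e^{-L/400}$ for large $L$.

On contexts with $\lambda(c)<\ell$, all later policies agree with the point masses of $M_\ell$. From now on we consider only the other contexts. Put $Y_c=X(c)$ if $\lambda(c)=\ell$, and $Y_c=*$ if $\lambda(c)>\ell$. For each member $\pi$ of a later list, the pairs $(Y_c,\pi(c))$ are independent across contexts and have the law of Lemma~\ref{lem:one} with $B=B_\ell(c)$. Indeed, $\pi(c)=X(c)$ when $\lambda(c)=\ell$, and $\pi(c)$ is uniform when $\lambda(c)>\ell$, by symmetry of the later pairs.

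Call this product law $P$, and let $Q$ be the law of $(Y,Z)$ given $E$. On $E$, the answer is one of at most $d\lceil e^L\rceil$ later policies. Hence $Q_Y\le P_Y/\PP(E)$ and $Q\le d\lceil e^L\rceil P/\PP(E)$. It follows that $\KL(Q_Y\|P_Y)\le L/400$ and $\KL(Q\|P)\le2L$.

Let $\widetilde Q$ be the product of the marginals of $Z$ under $Q$. Relative to a product law, the divergences of the marginals sum to at most the joint divergence. So Lemma~\ref{lem:one} gives
\[
\KL(\widetilde Q\|M_\ell)\le4L/400+2L/200=L/50 .
\]
Every statistic has the same mean under $\widetilde Q$ as under $Q_Z$.

\emph{Constrained query.} The set $A_\ell$ misses $\Pi_\ell$, and $Z\in A_{\ell+1}$ on $E$. Under $\widetilde Q$ the heavy coordinates are constant, so each statistic has variance at most $\theta$. Chebyshev's inequality gives $\widetilde Q(A_\ell)\ge1-k\theta d^2/\beta^2=1/2$.

\emph{\textsf{AMO} query $s$.} The halfspace $A=\{s>\max_{\Pi_0\cup\dots\cup\Pi_\ell}s\}$ misses $\Pi_\ell$ and contains $Z$ on $E$. It therefore contains $\{s\ge\E_{\widetilde Q}s\}$. We use Feige's inequality \cite{feige}: if $\xi_i\ge0$ are independent with means at most $b$, then $\PP(\sum_i\xi_i\le\E\sum_i\xi_i+b)\ge1/13$.

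Consider the shortfalls $\xi_c=\max_as_c(a)-s_c(Z(c))$ under $\widetilde Q$, with repeated contexts merged. At a context with the largest mean shortfall, replace the marginal of $\widetilde Q$ by a point mass on the best action. This adds at most $2\log K$ to the divergence. By Feige's inequality for the remaining contexts, the modified law gives $A$ mass at least $1/13$.

In both cases, a law with divergence at most $L/50+2\log K$ from $M_\ell$ gives mass at least $1/13$ to a set covered by \eqref{eq:net}. By \eqref{eq:dp}, that divergence is at least $L/26-\log2$. This is a contradiction for large $L$.
\end{proof}

\paragraph{Each layer requires information.}
Let $T=\lfloor dL/(10^5\eps)\rfloor$. It suffices to show that $\E[\tau]>T/8$ on some regular instance, so suppose otherwise. Averaged over the construction, the algorithm then outputs $X$ within $T$ rounds with probability at least $3/4-1/8-o(1)\ge1/2$. Fix its internal randomness so that this remains true. Cut it off after $T$ rounds, and cap its number of queries at the corresponding bound $\mathrm{poly}(L)$. Let $\PP$ be the joint law of the instance and the run.

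Write $\lambda_t=\lambda(c_t)$. Let $\sigma_t$ be the largest index of a list that has supplied an answer before $a_t$ is played, or $0$ if there is none, and put $\sigma_0=0$. For $\ell<d$, define $\mathbb Q_\ell$ like $\PP$, except that the reward is a fair coin whenever $\sigma_t\le\ell\le\lambda_t$. Let $E_\ell$ be the event that some query passes $\ell$ or the output is $X$. Then $\PP(E_\ell)\ge1/2$.

Under $\mathbb Q_\ell$, until a query passes $\ell$, the run coincides with one that uses $O_\ell$ and $\G_\ell$-measurable mean rewards. Given $\G_\ell$, that run is independent of the rest of the construction, so Lemma~\ref{lem:hide} applies to each of its queries. Also $X\sim M_\ell$ given $\G_\ell$, so that run outputs $X$ with probability at most $\E\,2^{-|\{c:\lambda(c)\ge\ell\}|}\le e^{-L}$. Therefore
\[
\mathbb Q_\ell(E_\ell)\le\mathrm{poly}(L)\,e^{-L/500}+2e^{-L}\le e^{-L/600}.
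\]
Combine \eqref{eq:dp}, the chain rule and $\mathrm{kl}(\frac12+g,\frac12)\le4g^2$. For large $L$,
\[
\frac L{2000}\le\KL(\PP\|\mathbb Q_\ell)\le4\,\E\sum_tg_{\lambda_t}^2\1\{\sigma_t\le\ell\le\lambda_t,\ a_t=X(c_t)\}.
\]
Sum over $\ell<d$. A round with $\lambda_t=\sigma_t$ is counted at most once, and any other round at most $d$ times. Thus
\begin{equation}\label{eq:sum}
\frac{dL}{2000}\le4\,\E\sum_tg_{\lambda_t}^2\1\{\lambda_t=\sigma_t\}+4d\sum_{j=1}^dg_j^2\,\E\sum_t\1\{\sigma_t<j=\lambda_t,\ a_t=X(c_t)\}.
\end{equation}

\paragraph{Information arrives slowly.}
We have $\sigma_t=\sigma_{t-1}$ in all but at most $d$ rounds, and $\sigma_{t-1}$ is determined before $c_t$ is drawn. So the first expectation in \eqref{eq:sum} is at most
\[
d+T\,\E\max_jg_j^2\,\nu(\lambda=j)\le d+2\eps T ,
\]
where the last step uses the law of large numbers and $f^jg_j^2=\eps$.

Now fix $j\ge1$. If $\sigma_t<j$, then $a_t=\alpha_t(c_t)$, where $\alpha_t:\C\to\A$ is the decision rule obtained by running the algorithm with $O_{j-1}$ on the earlier contexts and rewards. This rule does not depend on $c_t$, and it belongs to a $\G_{j-1}$-measurable family of at most $(2N)^T$ maps.

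Given $\G_{j-1}$ and a fixed map $\alpha$, the events $\{\lambda(c)=j,\ X(c)=\alpha(c)\}$ are independent across contexts. Their probabilities are at most $(f/K)\1\{\lambda(c)\ge j-1\}$. Since $T=O(L)$ and $N=L^2$, Hoeffding's maximal inequality gives
\[
\E\max_\alpha\nu(\lambda=j,\ X=\alpha)\le\frac{f^j}K+\sqrt{\frac{T\log(2N)}{2N}}\le\frac{2f^j}K .
\]
So the second term of \eqref{eq:sum} is at most $8d^2\eps T/K=8\eps T$.

Altogether, $dL/2000\le4d+16\eps T\le4d+16\,dL/10^5$, which is false for large $L$. Hence some regular instance has $\E[\tau]>T/8\gtrsim d(\rho+1/\eps)\log|\Pi|$. \qed

\end{document}
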